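# Sharp existence criteria for a convex conservative problem from a single finite difference system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the non-negative solutions of $x''+\lambda\phi(x)=0$, $x(0)=x(1)=0$, with those of the three-point difference scheme with $m$ nodes and step $h=1/(m+1)$. For every positive, non-decreasing, convex $\phi$ and every $m$, the ratio of the continuous to the discrete solvability threshold lies between $1-h^2$ and $\big(\frac{\pi h/2}{\sin(\pi h/2)}\big)^2$. The upper constant is optimal for all $m$ and the lower one for even $m$. For even $m$, two symmetric solutions of a slightly rescaled scheme give radii of existence and uniqueness for the differential problem. The uniqueness assertion fails for every odd $m\ge3$. When $\phi$ is also of class $C^1$, we deduce a convergence criterion for Newton's method started at zero that needs no bounds on derivatives and covers at least the fraction $1-2h^2$ of the solvable range of $\lambda$.

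*Keywords:* conservative problem; finite differences; critical parameter; Newton's method; semilocal convergence.

## 1. Introduction

When a semilocal convergence theorem for Newton's method is applied to a boundary value problem, its hypotheses are often checked on a discretization. A standard example is the conservative problem

$$x''(t)+\lambda\phi(x(t))=0,\qquad x(0)=x(1)=0, \tag{1}$$

with $\lambda>0$, which is replaced by the system

$$\delta^2u_j+h^2\lambda\phi(u_j)=0,\quad j=1,\dots,m,\qquad u_0=u_{m+1}=0, \tag{2}$$

where $h=1/(m+1)$ and $\delta^2u_j=u_{j-1}-2u_j+u_{j+1}$. We consider non-negative solutions and always assume:

**(H)** $\phi:[0,\infty)\to(0,\infty)$ is non-decreasing and convex.

Ezquerro, González and Hernández-Verón [3] extend Kantorovich's conditions to derivatives of higher order (see also [4]) and illustrate their theorem on (1) with a cubic $\phi$. They first show that no solution has its norm strictly between the two positive roots of

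$$\sigma=\tfrac{\lambda}{8}\,\phi(\sigma). \tag{3}$$

They then use their theorem to locate two solutions of (2) with $m=8$. The first step concerns (1) but is rough. The second is accurate but concerns only (2).

Equation (3) is exactly system (2) with $m=1$. This suggests a question: does every system (2), however coarse, prove something about (1) without an estimate of the discretization error?

For $0<\rho\le\infty$, let $\Lambda(\rho)$ be the supremum of the $\lambda$ for which (1) has a solution of max-norm at most $\rho$. Define $\Lambda_m(\rho)$ in the same way for (2). Our main result is

$$(1-h^2)\,\Lambda_m(\rho)\le\Lambda(\rho)\le\kappa_m\,\Lambda_m(\rho),\qquad \kappa_m=\left(\frac{\pi h/2}{\sin(\pi h/2)}\right)^2, \tag{4}$$

for all $\phi$ satisfying (H), all $m$ and all $\rho$. The constant $\kappa_m$ is optimal for every $m$, and $1-h^2$ is optimal for even $m$. We do not determine the best lower constant for odd $m\ge3$.

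The first inequality leads to the system

$$\delta^2u_j+\frac{\lambda}{m(m+2)}\,\phi(u_j)=0,\quad j=1,\dots,m,\qquad u_0=u_{m+1}=0, \tag{5}$$

which is (2) with parameter $\lambda/(1-h^2)$. For even $m$ it plays the role of Kantorovich's majorant equation. If it has two symmetric solutions with norms $\sigma_1<\sigma_2$, then (1) has a solution of norm at most $\sigma_1$ and no other of norm less than $\sigma_2$.

The closest earlier result that we know is the classical estimate $8\sup_\sigma\sigma/\phi(\sigma)\le\Lambda(\infty)\le\pi^2\sup_\sigma\sigma/\phi(\sigma)$, obtained by the methods of [1,6]. It reads $\Lambda_1(\infty)\le\Lambda(\infty)\le\kappa_1\Lambda_1(\infty)$. For finer meshes, the approximation theory of turning points [2] gives estimates for sufficiently small $h$, with constants that depend on $\phi$. Mesh-independent a priori bounds for discrete solutions are proved in [8]. The enclosure methods of [9,12] and the verification methods of [10,11] apply to much more general equations, but they require estimates for the continuous operator in each particular problem. For linear eigenvalue problems, guaranteed bounds from difference schemes were obtained by Weinberger [13], among others, by transferring functions between the grid and the continuum, and we borrow that general idea. To our knowledge, a second-order bound that holds on every mesh and uniformly over the class (H) is new, as are the optimal constants.

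Section 2 collects some standard facts. Section 3 proves (4) and the uniqueness result. Section 4 gives the consequence for Newton's method, and Section 5 returns to the example of [3].

All norms are max-norms. We write $t_j=jh$, $n=\lceil m/2\rceil$ and $\zeta(t)=t(1-t)/2$. A vector is symmetric if $u_j=u_{m+1-j}$. Green's function is $G(t,s)=\min\{t,s\}(1-\max\{t,s\})$, and $Gf=\int_0^1G(\cdot,s)f(s)\,ds$.

## 2. Preliminary information

We first recall the method of upper solutions [1,6].

**Lemma 1.** *If $z\in C^2[0,1]$, $z\ge0$ and $-z''\ge\lambda\phi(z)$, then (1) has a minimal solution $x^*$, and $x^*\le z$. It is the uniform limit of the Picard iterates $p_0=0$, $p_{k+1}=\lambda G\phi(p_k)$. The analogous statement holds for (2), whose minimal solution is symmetric and satisfies $0<u_1<\dots<u_n$.*

Indeed, the iterates increase and stay below every such $z$. In the discrete case they are symmetric, and their limit is strictly concave.

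It follows that (1) has a solution of norm at most $\rho$ for each $\lambda<\Lambda(\rho)$, and that enlarging $\phi$ on $[0,\rho]$ cannot increase $\Lambda(\rho)$. Every solution is at least $\lambda\phi(0)\zeta$, and $\lambda\phi(\rho)\zeta$ is an upper solution when $\lambda\phi(\rho)\le8\rho$. Hence $0<\Lambda(\rho)<\infty$ for finite $\rho$. Also, $\Lambda(\rho)\to\Lambda(\infty)\in(0,\infty]$ as $\rho\to\infty$. All of this holds for $\Lambda_m$ too.

We also use the time map (see [7])

$$T(\rho)=\int_0^\rho\Big(2\int_x^\rho\phi\Big)^{-1/2}dx .$$

A solution of (1) with norm $\rho$ is strictly concave and satisfies $x'^2=2\lambda\int_x^\rho\phi$. It is therefore symmetric about $1/2$ and determined by $\rho$, and it exists if and only if $4T(\rho)^2=\lambda$. The function $T$ is continuous and $T(0+)=0$.

**Lemma 2.** (a) *If $\phi(x)/x\to\infty$ as $x\to\infty$, then $T(\rho)\to0$ as $\rho\to\infty$.*

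(b) *If (1) has a solution $x\ne x^*$, then $4T(\rho)^2\le\lambda$ for all $\rho\ge\|x\|$.*

**Proof.** (a) The solution of norm $\rho$ with parameter $4T(\rho)^2$ is at least $\rho/2$ on $[1/4,3/4]$. Green's formula at $1/2$ gives $\rho\ge\frac38T(\rho)^2\phi(\rho/2)$.

(b) Choose $s\ge0$ so that $z=x+s(x-x^*)$ has $z(1/2)=\rho$. By (H),

$$0<-z''=\lambda\big((1+s)\phi(x)-s\phi(x^*)\big)\le\lambda\phi(z).$$

Since $z$ is symmetric, $z'^2\le2\lambda\int_z^\rho\phi$. Thus $\frac12=\int_0^\rho dz/|z'|\ge T(\rho)/\sqrt\lambda$. ■

## 3. Main results

### 3.1. Existence of solution

A discrete solution produces an upper solution on a slightly shorter interval.

**Theorem 3.** *If (5) has a solution $u$, then (1) has a solution of norm at most $\|u\|$.*

**Proof.** Put $\mu=\lambda/(1-h^2)$ and $f_j=\mu\phi(u_j)$ for $0\le j\le m+1$. Let $I$ denote piecewise linear interpolation at the nodes, and let $b_j$ be the hat function at $t_j$. Since $-\delta^2u_j=h^2f_j$ and $-\delta^2\zeta(t_j)=h^2$,

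$$Iu=h\sum_{j=1}^mf_jG(\cdot,t_j),\qquad I\zeta=h\sum_{j=1}^mG(\cdot,t_j).$$

Moreover $If=f_0+\sum_{j=1}^m(f_j-f_0)b_j$, with $f_j\ge f_0$. As $G(t,\cdot)$ is concave, Jensen's inequality gives $Gb_j\le hG(\cdot,t_j)$. Therefore

$$f_0\zeta\le G(If)\le Iu+f_0(\zeta-I\zeta)\le Iu+f_0h^2/8 .$$

The function $z=G(If)-f_0h^2/8$ thus satisfies $0\le z\le Iu$ on the interval $|t-\frac12|\le\frac12\sqrt{1-h^2}$, where $\zeta\ge h^2/8$. On that interval, (H) gives

$$-z''=If\ge\mu\phi(Iu)\ge\mu\phi(z).$$

Lemma 1 now applies to $t\mapsto z\big(\frac12+\sqrt{1-h^2}\,(t-\frac12)\big)$. ■

### 3.2. The sharp bounds

For the second inequality in (4), we find a vector that certifies non-existence for (2) and convert it into a test function for (1).

**Lemma 4.** *Let $\phi$ be strictly increasing, $\rho<\infty$ and $\gamma=h^2\Lambda_m(\rho)$. There are numbers $c_j$ and a symmetric vector $\psi$, with $\psi_0=\psi_{m+1}=0$ and $\psi_1,\dots,\psi_m>0$, such that the quotients $V_j=-\delta^2\psi_j/\psi_j$ satisfy*

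$$0<V_1\le\dots\le V_n, \tag{6}$$

$$\gamma\phi(v)\ge c_j+V_jv\quad(0\le v\le\rho,\ 1\le j\le m),\qquad \sum_{j=1}^mc_j\psi_j=0. \tag{7}$$

**Proof.** By compactness, (2) has a solution in $[0,\rho]^m$ for $\lambda=\Lambda_m(\rho)$. Let $u$ be the minimal one. Consider the set of $y\in\mathbb R^m$ for which some $v\in[0,\rho]^m$, with $v_0=v_{m+1}=0$, satisfies $y_j>\delta^2v_j+\gamma\phi(v_j)$ for all $j$. This set is open and convex. It does not contain $0$, since otherwise Lemma 1 would give a solution in $[0,\rho]^m$ for a larger parameter.

By separation there is a non-zero $\psi\ge0$ such that, with $\psi_0=\psi_{m+1}=0$,

$$\sum_j\psi_j\big(\delta^2v_j+\gamma\phi(v_j)\big)=\sum_j\big(\gamma\psi_j\phi(v_j)+v_j\,\delta^2\psi_j\big)\ge0\quad\text{on }[0,\rho]^m .$$

Adding to $\psi$ its reflection, we may assume that it is symmetric. The sum vanishes at $v=u$, so $u_j$ minimizes the $j$-th term of the second sum over $[0,\rho]$. Comparison with $v_j=0$ gives

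$$-u_j\,\delta^2\psi_j\ge\gamma\psi_j\big(\phi(u_j)-\phi(0)\big)\ge0 .$$

Hence $\psi$ is concave, so it is positive at all interior nodes, and then $V_j>0$.

The minimizing property and the vanishing of the sum give (7), with $c_j=\gamma\phi(u_j)-V_ju_j$. Using (7) for $j$ at $v=u_i$ and for $i$ at $v=u_j$, we get $(V_i-V_j)(u_i-u_j)\ge0$. This gives (6). ■

Since $0<V_j\le2$, we can write $V_j=4\sin^2a_j$ with $0<a_j\le\pi/4$. We set

$$\Theta_j=\frac{a_j}{\sin a_j},\qquad \tau_j=\frac{\sqrt{\psi_{j+1}}-\sqrt{\psi_j}}{\sqrt{\psi_{j+1}}+\sqrt{\psi_j}},\qquad D(\tau,a)=\frac{\arctan(\tau\tan(a/2))}{\sin a}.$$

The next construction keeps both the values $V_j$ and the masses $\psi_j$. Only the length of the interval changes.

**Lemma 5.** *There are points $0=s_0<\dots<s_m=L$ and a function $\Psi\in C^1[0,L]$, with $\Psi\ge0$ and $\Psi(0)=\Psi(L)=0$, such that*

$$-\Psi''=V_j\Psi\ \text{ on }(s_{j-1},s_j),\qquad\int_{s_{j-1}}^{s_j}\Psi=\psi_j,\qquad j=1,\dots,m.$$

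*Moreover,*

$$L=\sum_{j=1}^m\Theta_j+\Theta_1+2\sum_{j=1}^{n-1}\big(D(\tau_j,a_{j+1})-D(\tau_j,a_j)\big). \tag{8}$$

**Proof.** Fix $j$ and write $a=a_j$ and $\omega=2\sin a$. For $p,q\ge0$, not both zero, the complex numbers

$$A=(p+q)\sin a+i(q-p)\cos a=i(qe^{-ia}-pe^{ia}),\qquad B=\omega\sqrt{pq}+i(q-p)$$

have the same modulus. Their arguments $\alpha\in(-\frac\pi2,\frac\pi2)$ and $\beta\in[-\frac\pi2,\frac\pi2]$ therefore satisfy

$$\tan\frac{\beta-\alpha}2=\frac{\sin\beta-\sin\alpha}{\cos\beta+\cos\alpha}=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}\,\tan\frac a2 . \tag{9}$$

Use the superscript $-$ for $(p,q)=(\psi_{j-1},\psi_j)$ and $+$ for $(p,q)=(\psi_j,\psi_{j+1})$. The relation $\psi_{j-1}+\psi_{j+1}=2\psi_j\cos2a$ gives $A^-=e^{2ia}A^+$. Hence $\alpha^--\alpha^+=2a$ and $|B^-|=|B^+|=:R$. Also $\beta^->\beta^+$, because $\operatorname{Im}(B^--B^+)=V_j\psi_j>0$.

Put $s_j-s_{j-1}=(\beta^--\beta^+)/\omega$ and

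$$\Psi(s)=\frac R\omega\cos\big(\beta^--\omega(s-s_{j-1})\big),\qquad s_{j-1}\le s\le s_j .$$

This piece is non-negative. At its endpoints $s_l$, $l=j-1,j$, it has value $\sqrt{\psi_l\psi_{l+1}}$ and slope $\psi_{l+1}-\psi_l$. So the pieces form a $C^1$ function that vanishes at $0$ and $L$. Integrating $-\Psi''=V_j\Psi$ shows that the $j$-th piece has integral $\psi_j$.

By (9),

$$s_j-s_{j-1}=\Theta_j+D(\tau_{j-1},a_j)-D(\tau_j,a_j).$$

To obtain (8), sum over $j$ and use $\tau_0=1$, $D(1,a_1)=\Theta_1/2$, $\tau_{m-j}=-\tau_j$ and $a_{m+1-j}=a_j$. ■

The main step is to show that, under (6), the length is largest when $V$ is constant.

**Lemma 6.** $L\le\dfrac{\pi}{2\sin(\pi h/2)}$.

**Proof.** Put $a_*=\pi h/2$, $V_*=4\sin^2a_*$ and $\Theta_*=a_*/\sin a_*$. We must prove $L\le(m+1)\Theta_*$. For $m\le2$, every $V_j$ equals $V_*$ and (8) gives equality. Let $m\ge3$.

*Step 1: the last sum in (8).* By concavity and symmetry, $1\le\psi_{j+1}/\psi_j\le2$ for $1\le j<n$. Hence $0\le\tau_j\le3-2\sqrt2<0.172$ for these $j$. Both neighbours of $\psi_n$ are at least $\psi_n/2$, so $V_j\le V_n\le1$ and $a_j\le\pi/6$ for all $j$.

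In the variable $\xi=\tan^2(a/2)\le0.072$ we have

$$2D=\int_0^\tau\frac{1+\xi}{1+r^2\xi}\,dr,\qquad \frac{\partial(2D)}{\partial\xi}=\int_0^\tau\frac{1-r^2}{(1+r^2\xi)^2}\,dr .$$

For $\tau=\tau_j$ this derivative is less than $0.172$. For $\tau=1$, where $2D=a/\sin a$, it is at least $\frac23(1.072)^{-2}>0.58$. Since $a_j\le a_{j+1}$,

$$2\big(D(\tau_j,a_{j+1})-D(\tau_j,a_j)\big)\le\tfrac13(\Theta_{j+1}-\Theta_j),\qquad 1\le j<n.$$

Define two linear functionals on symmetric vectors:

$$N(e)=\sum_{j=1}^me_j+\tfrac23e_1+\tfrac13e_n,\qquad W(e)=2\sum_{j=1}^me_j\sin^2(j\pi h).$$

Both take the value $m+1$ on the constant vector $\mathbf 1$. By (8), we have shown that $L\le N(\Theta)$.

*Step 2: reduction to a linear inequality.* As a function of $V=4\sin^2a\in[0,1]$, the quantity

$$\frac a{\sin a}=\int_0^1(1-r^2V/4)^{-1/2}\,dr$$

is convex. Its derivative is $1/24$ at $V=0$ and $K/24$ at $V=1$, where $K=8\sqrt3-4\pi<1.3$. Write $e_j=V_j-V_*$, with positive and negative parts $e_j^\pm$. Then $24(\Theta_j-\Theta_*)\le Ke_j^+-e_j^-$, so it suffices to prove

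$$K\,N(e^+)\le N(e^-). \tag{10}$$

With $\eta_j=\sin(j\pi h)$, the arithmetic-geometric mean inequality gives

$$\begin{aligned}\sum_{j=1}^mV_j\eta_j^2&=2\sum_{j=1}^m\eta_j^2-\sum_{j=1}^{m-1}\Big(\frac{\psi_{j+1}}{\psi_j}\eta_j^2+\frac{\psi_j}{\psi_{j+1}}\eta_{j+1}^2\Big)\\&\le2\sum_{j=1}^m\eta_j^2-2\sum_{j=1}^{m-1}\eta_j\eta_{j+1}=V_*\sum_{j=1}^m\eta_j^2 .\end{aligned}$$

That is,

$$W(e^+)\le W(e^-). \tag{11}$$

*Step 3: proof of (10).* We may assume $e^+\ne0$, and then $e^-\ne0$ by (11). For $p\equiv m\pmod2$, let $\chi_p$ be the indicator of the $p$ central indices. By (6), the support of $e^+$ is such a block, of size $p_0$ with $1\le p_0\le m-2$. Again by (6), $e^+$ is a non-negative combination of the $\chi_p$ with $1\le p\le p_0$, and $e^-$ is a non-negative combination of the $\mathbf 1-\chi_{p'}$ with $p_0\le p'\le m-2$.

Fix such $p$ and $p'$, and put $q=m+1-p'$. Let $S_l=\sin(l\pi h)/\sin(\pi h)$, so that $S_l\ge1$ for $1\le l\le m$. Summing cosines gives $W(\chi_p)=p+S_p$. Therefore

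$$P_p:=\frac{W(\chi_p)}{N(\chi_p)}=\frac{p+S_p}{p+\frac13}\ge1+\frac{S_p}{2p},\qquad Q_q:=\frac{W(\mathbf 1-\chi_{p'})}{N(\mathbf 1-\chi_{p'})}=\frac{q-S_q}{q-\frac13}\le1-\frac{S_q}{2q}.$$

Since $p+q\le m+1$, one of $p,q$ is at most $(m+1)/2$. For that index $l$ we have $S_l/l\ge2/\pi$. In either case,

$$P_p\ge(1+1/\pi)\,Q_q\ge KQ_q .$$

Let $P$ be the least of the $P_p$ and $Q$ the greatest of the $Q_q$. Then $P\ge KQ$, and (11) gives

$$P\,N(e^+)\le W(e^+)\le W(e^-)\le Q\,N(e^-).$$

This proves (10). ■

**Theorem 7.** *Under (H), inequalities (4) hold for all $m\ge1$ and $0<\rho\le\infty$. For each fixed $m$ and $\rho$, the constant $\kappa_m$ cannot be decreased in the class (H). If $m$ is even, the constant $1-h^2$ cannot be increased.*

**Proof.** The first inequality follows from Theorem 3.

For the second, it suffices to consider finite $\rho$. We may also assume that $\phi$ is strictly increasing. Indeed, $\phi(x)+\varepsilon x$ lies between $\phi(x)$ and $(1+\varepsilon\rho/\phi(0))\phi(x)$ on $[0,\rho]$, so its thresholds tend to those of $\phi$ as $\varepsilon\to0$.

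Let $x$ solve (1) with $\|x\|\le\rho$, and put $X(s)=x(s/L)$. Integrating twice by parts and using Lemma 5 and (7), we obtain

$$\frac\lambda{L^2}\int_0^L\phi(X)\Psi=-\int_0^LX\Psi''=\sum_{j=1}^m\int_{s_{j-1}}^{s_j}(c_j+V_jX)\Psi\le\gamma\int_0^L\phi(X)\Psi .$$

Thus $\lambda\le h^2L^2\Lambda_m(\rho)\le\kappa_m\Lambda_m(\rho)$, by Lemma 6.

We turn to optimality. For $\phi(x)=1+x$, the thresholds at $\rho=\infty$ are the first eigenvalues, $\pi^2$ for (1) and $\pi^2/\kappa_m$ for (2). By scaling, the thresholds of $\varepsilon+x$ at any fixed $\rho$ tend to these values as $\varepsilon\to0$. So $\kappa_m$ is optimal.

Let $m$ be even, so that $\max_j\zeta(t_j)=(1-h^2)/8$. For finite $\rho$ and $\phi\equiv1$ we get $\Lambda(\rho)=8\rho=(1-h^2)\Lambda_m(\rho)$.

For $\rho=\infty$, take $\phi(x)=1+k(x-1)^+$. Then $\Lambda_m(\infty)\ge\Lambda_m(1)=8/(1-h^2)$. A solution of (1) with $\|x\|\le1+\varepsilon$ has $\lambda\le8(1+\varepsilon)$. If $\|x\|>1+\varepsilon$, concavity gives

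$$(x(t)-1)^+\ge\|x\|\Big(2\min\{t,1-t\}-\frac1{1+\varepsilon}\Big)^+ .$$

Green's formula at $1/2$ then gives $\lambda\le C_\varepsilon/k$, with $C_\varepsilon$ depending only on $\varepsilon$. Hence $\limsup_{k\to\infty}\Lambda(\infty)\le8$. ■

### 3.3. Uniqueness of solution

Theorem 7 concerns minimal solutions. To use a second discrete solution, we compare the difference scheme directly with the time map.

**Lemma 8.** *Let $g_0\ge\dots\ge g_n>0$. Put $d_j=g_0+\dots+g_j$, $y_0=0$ and $y_{j+1}=y_j+d_j$. Let $g$ be positive, continuous and convex on $[0,y_n]$, with $g(y_j)\le g_j$ for $0\le j\le n$. Then*

$$\int_0^{y_n}\Big(2\int_0^yg\Big)^{-1/2}dy\ \ge\ \sqrt{n(n+1)},$$

*and the inequality is strict if $g_0>g_n$.*

**Proof.** Replacing $g$ by the piecewise linear function through the points $(y_j,g_j)$ cannot increase the integral, so we assume $g$ is that function. The integral is then the time needed by the motion $y''=g(y)$, $y(0)=y'(0)=0$, to reach $y_n$. Put $d_{-1}=0$. Since

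$$2\int_{y_j}^{y_{j+1}}g=d_j(g_j+g_{j+1})=d_jd_{j+1}-d_{j-1}d_j,$$

the speed at $y_j$ is $\sqrt{d_{j-1}d_j}$.

Fix $0\le j<n$, and let $T_j$ be the time spent in $[y_j,y_{j+1}]$. Set

$$p_j=\sqrt{d_{j-1}/d_j},\qquad r_j=\sqrt{d_{j+1}/d_j},\qquad b=p_j+r_j\ge1 .$$

During that time the speed $v$ is positive and satisfies $v''=-\omega^2v$, where

$$\omega^2=(g_j-g_{j+1})/d_j=2-p_j^2-r_j^2 .$$

If $v_c$ is the speed at the middle instant, the distance travelled is $d_j=2v_c\sin(\omega T_j/2)/\omega$, and the sum of the end speeds is $bd_j=2v_c\cos(\omega T_j/2)$. As $\omega T_j\le\pi$, it follows that

$$T_j=\frac2\omega\arctan\frac\omega b=\int_0^1\frac{2b\,ds}{b^2+\omega^2s^2},$$

where the last expression is also valid for $\omega=0$. By Jensen's inequality and $3b\ge2+b$,

$$T_j\ge\frac2{b+\omega^2/(3b)}\ge\frac2{b+\omega^2/(2+b)}=\frac1{1+p_j}+\frac1{1+r_j}.$$

Now $p_0=0$ and $r_jp_{j+1}=1$, so summation gives

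$$\sum_{j=0}^{n-1}T_j\ge n+\frac1{1+r_{n-1}} .$$

Finally, $r_{n-1}^2=1+g_n/d_{n-1}\le1+1/n$, with strict inequality if $g_0>g_n$. The result follows from $n+\big(1+\sqrt{1+1/n}\big)^{-1}=\sqrt{n(n+1)}$. ■

Let $m=2n$ and $\gamma=\lambda/(m(m+2))=\lambda/(4n(n+1))$. Extend $\phi$ by the value $\phi(0)$ to negative arguments. For $\sigma>0$, define a scalar function $f_m$ by

$$\begin{gathered}y_{-1}=y_0=0,\qquad y_{j+1}=2y_j-y_{j-1}+\gamma\phi(\sigma-y_j)\quad(0\le j<n),\\ f_m(\sigma)=y_n-\sigma .\end{gathered} \tag{12}$$

The substitution $u_{n-j}=u_{n+1+j}=\sigma-y_j$ shows that the zeros of $f_m$ are the norms of the symmetric solutions of (5). In particular $f_2(\sigma)=\frac\lambda8\phi(\sigma)-\sigma$, so $f_2=0$ is again equation (3).

**Theorem 9.** *Assume (H), and let $m$ be even.*

(a) *If $f_m(\sigma_1)\le0$, then (1) has a minimal solution $x^*$, and $\|x^*\|\le\sigma_1$.*

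(b) *If also $f_m(\sigma_2)\le0$ for some $\sigma_2>\sigma_1$, then $x^*$ is the only solution of norm less than $\sigma_2$.*

(c) *If, in addition, $\phi(x)/x\to\infty$, then (1) has a solution of norm at least $\sigma_2$.*

**Proof.** (a) Let $y_j^{(i)}$ be given by (12) for $\sigma=\sigma_i$, and put $g_j^{(i)}=\gamma\phi(\sigma_i-y_j^{(i)})$. These numbers are non-increasing in $j$, and $y_n^{(i)}\le\sigma_i$. Lemma 8 with $g(y)=\gamma\phi(\sigma_i-y)$ gives $T(\sigma_i)/\sqrt\gamma\ge\sqrt{n(n+1)}$, that is, $4T(\sigma_i)^2\ge\lambda$. Since $T(0+)=0$, there is a solution of norm at most $\sigma_1$, and Lemma 1 applies.

(b) Let $\sigma=(1-\theta)\sigma_1+\theta\sigma_2$ with $0<\theta<1$. Let $y_j$ and $g_j$ be the same convex combinations of the $y_j^{(i)}$ and the $g_j^{(i)}$. Then $y_n\le\sigma$, and $\gamma\phi(\sigma-y_j)\le g_j$ by convexity. Lemma 8 gives $4T(\sigma)^2\ge\lambda$.

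Equality would require $y_n=\sigma$ and $g_0=g_n$. This would force $y_n^{(i)}=\sigma_i$ and $\phi(\sigma_i)=\phi(0)$ for $i=1,2$, and hence $\sigma_1=\sigma_2=\lambda\phi(0)/8$. Therefore $4T^2>\lambda$ on $(\sigma_1,\sigma_2)$. By Lemma 2(b), no solution other than $x^*$ has norm less than $\sigma_2$.

(c) This follows from $4T(\sigma_2)^2\ge\lambda$ and Lemma 2(a). ■

**Remark 10.** For every odd $m=2n-1\ge3$, problem (1) can have a solution whose norm lies strictly between the norms of two symmetric solutions of (5). Take $\lambda=2m(m+2)$ and a small $\varepsilon>0$. Let $u$ be the symmetric vector with $u_j=j-\varepsilon j(j-1)$ for $0\le j\le n$, and put

$$\phi(x)=\varepsilon+\Big(1-\frac{\varepsilon}{u_n-u_{n-1}}\Big)(x-u_{n-1})^+ .$$

Both $u$ and $v_j=\varepsilon j(m+1-j)$ solve (5), and $\|v\|<u_{n-1}$. We have $4T(u_{n-1})^2=8u_{n-1}/\varepsilon>\lambda$. On the other hand, as $\varepsilon\to0$,

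$$4T(u_n)^2\to4\big(n-1+\tfrac\pi2\big)^2=(m-1+\pi)^2<\lambda .$$

Thus (1) has a solution with norm in $(u_{n-1},u_n)\subset(\|v\|,\|u\|)$.

## 4. A semilocal convergence result

Consider $F(x)=x''+\lambda\phi(x)$, for $C^2$ functions vanishing at $0$ and $1$, and Newton's method

$$x_0=0,\qquad x_{k+1}=x_k-[F'(x_k)]^{-1}F(x_k), \tag{13}$$

which is stopped if it reaches a solution. The passage from existence to monotone convergence is the classical argument of quasilinearization [5,9], and we include it for completeness. The new parts of the next theorem are the finite-dimensional criterion and the bound on what it misses.

**Theorem 11.** *Let $\phi\in C^1[0,\infty)$ satisfy (H), and let $m\ge1$.*

(a) *Suppose that (5) has a solution of norm $\sigma$, or that $m$ is even and $f_m(\sigma)\le0$. Then (13) is well defined and increases uniformly to the minimal solution $x^*$ of (1), and $\|x^*\|\le\sigma$.*

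(b) *System (5) has a solution whenever $\lambda<(1-h^2)\kappa_m^{-1}\Lambda(\infty)$. Moreover, $(1-h^2)\kappa_m^{-1}\ge1-2h^2$.*

**Proof.** (a) Theorem 3 or Theorem 9 gives $x^*$ and the bound on its norm. Suppose that $0\le x_k\le x^*$ and $F(x_k)\ge0$, as is true for $k=0$. If $F(x_k)=0$, then $x_k=x^*$.

Otherwise, let $\mathcal L=-F'(x_k)=-d^2/dt^2-\lambda\phi'(x_k)$. Convexity gives $\mathcal L(x^*-x_k)\ge F(x_k)$. Testing against the positive first eigenfunction of $\mathcal L$ shows that its first eigenvalue is positive. Hence $\mathcal L^{-1}$ exists and preserves order, and

$$0\le x_{k+1}-x_k=\mathcal L^{-1}F(x_k)\le x^*-x_k .$$

Convexity also gives $F(x_{k+1})\ge0$, which completes the induction. Since $-x_{k+1}''\ge\lambda\phi(x_k)$, the Newton iterates dominate the Picard iterates of Lemma 1. They therefore converge uniformly to $x^*$.

(b) By Theorem 7, $\lambda/(1-h^2)<\Lambda_m(\infty)$. The last assertion follows from $\kappa_m^{-1}\ge1-\pi^2h^2/12$. ■

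**Remark 12.** Theorem 7 also compares any two meshes, since it gives $\Lambda_{m'}(\rho)\ge(1-h^2)\kappa_{m'}^{-1}\Lambda_m(\rho)$ for all $m'$. Thus a solution of (2) on one mesh, certified for instance by [3, Theorem 15], proves solvability on every other mesh after an explicit reduction of $\lambda$.

## 5. Application: a cubic heat generation law

We take $\phi(x)=3+x+2x^2+x^3$ and $m=8$, as in [3, Section 5], where $\lambda=1$. Here $1-h^2=80/81$ and $\kappa_8=1.0102\ldots$, so Theorem 11 covers more than $97.7\%$ of the solvable range. An evaluation of $f_8$ requires four values of $\phi$. Table 1 shows three such evaluations.

**Table 1.** Recursion (12) with $\gamma=\lambda/80$, rounded to five decimals.

| $\lambda$ | $\sigma$ | $\sigma-y_1$ | $\sigma-y_2$ | $\sigma-y_3$ | $\sigma-y_4=-f_8(\sigma)$ |
|---|---|---|---|---|---|
| 1 | 0.48 | 0.42936 | 0.33025 | 0.18634 | 0.00165 |
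| 1 | 2.07 | 1.78863 | 1.29590 | 0.68028 | 0.00315 |
| 1.34 | 1.05 | 0.92584 | 0.69391 | 0.37838 | 0.00056 |

For $\lambda=1$, the first two rows and Theorem 9 show that the differential problem has a solution with $\|x^*\|\le0.48$, no other solution of norm less than $2.07$, and a second solution of norm at least $2.07$. The cubic is positive on $[-2.07,2.07]$, so the uniqueness holds among solutions of any sign. The radii obtained in [3] from (3) are $0.5301\ldots$ and $1.4291\ldots$. Those obtained there for the discrete system from the starting point $0$ are $0.4997\ldots$ and $1.5005\ldots$.

Next we let $\lambda$ vary. The third row, Lemma 1 and the proof of Theorem 11(a) show that (13) converges for every $\lambda\le1.34$. By comparison, the test of [3, Theorem 15] for (2), with third derivatives and starting point $0$, already fails at $\lambda=1.2$. With $\beta$ the norm of the inverse Jacobian at $0$, that test requires

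$$\lambda h^2\beta\le\max_{t>0}\frac{t}{3+2t^2+t^3}=0.1682\ldots,$$

whereas $\lambda h^2\beta=0.1694\ldots$.

The same mesh also proves non-existence. Take $h^2\lambda=0.0168$ and the symmetric vector $\psi$ with $(\psi_1,\dots,\psi_4)=(314,613,858,1000)$. For $j=1,\dots,4$, the minima over $v\ge0$ of $0.0168\,\psi_j\phi(v)+v\,\delta^2\psi_j$ exceed

$$13.93,\qquad13.92,\qquad-2.64,\qquad-24.58,$$

respectively. Their sum is positive, so testing (2) against $\psi$ shows that it has no non-negative solution. Hence $\Lambda_8(\infty)\le1.3608$. Combining Theorem 7 with the third row of Table 1, we obtain

$$1.34\le\Lambda(\infty)<1.375 .$$

The classical bounds recalled in Section 1 give only $1.15\ldots\le\Lambda(\infty)\le1.42\ldots$.
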